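# Transfer Learning for High-dimensional Quantile Regression with Arbitrary Residual Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for transfer learning in sparse quantile regression usually assume regular residual densities and summarize each study by one measure of information. We remove the density assumptions. Each study is described only by a lower bound on the residual mass near the quantile, so its density may be small, vanish, explode or fail to exist. Two different measures of information then govern the error. The first must cover the cost of searching over sparse vectors. The second, which can be polynomially smaller, need only cover the cost of choosing from a short list. Our upper bound contains that of Bai, Zhang, Yang and Zhu (2024) for regular densities and needs no growth condition on the target sample. A minimax lower bound matches it up to logarithmic factors in two broad regimes. We obtain new convergence exponents, and we show that a source which is useless on its own can remove the sparsity factor from the target's error. The estimator does not run in polynomial time.

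*Keywords:* Knowledge transfer; High-dimensional quantile regression; Residual shift; List decoding; Minimax rate.

## 1 Introduction

Related studies can sharpen a high-dimensional regression when the target sample is small. In quantile regression (QR), their value depends on how their residuals behave near the quantile of interest, and this behavior can differ greatly between studies.

Consider a target study $k=0$ and sources $k=1,\dots,K$. The studies are independent, and each consists of i.i.d. observations from
$$
y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k. \tag{1}
$$
Here zero is a conditional $\tau$-quantile of $\epsilon_i^{(k)}$ given $x_i^{(k)}\in\mathbb R^p$. The goal is to estimate the $s$-sparse vector $\beta^*=w^{(0)}$. The contrasts $\delta^{(k)}=w^{(k)}-\beta^*$ satisfy $\|\delta^{(k)}\|_1\le h_k$. We put $h_0=0$ and $N=\sum_kn_k$.

**The bound to be improved.** Bai et al. (2024) allow the coefficients, the covariate laws and the residual laws to shift between studies. With $f_k$ the mean conditional residual density at zero, their Theorem 1 bounds the $\ell_2$-error by a multiple of
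$$
\rho=\frac{\sqrt{Ns\log p}}{\sum_kn_kf_k}+\left\{\frac{\sum_{k}n_kh_k\sqrt{\log p/(n_k\wedge n_0)}}{\sum_kn_kf_k}\right\}^{1/2}, \tag{2}
$$
and the $\ell_1$-error by a multiple of $\sqrt s\rho$. It assumes positive, bounded and smooth densities, and a growth condition that implies $s^2\log p=O(\sqrt{n_0})$. But a density value at one point says little about multimodal residuals, or about samples in which some measurements are far more precise than others. This leads to our question:

> *How accurately can $\beta^*$ be estimated when the studies have arbitrary residual behavior near the quantile?*

Rates for sparse transfer were developed by Li et al. (2022) and Tian and Feng (2023). He et al. (2024) treat covariate shift, and Chakraborty and Maity (2026) study the cost of unknown contrasts. For QR, see Huang et al. (2022), Zhang and Zhu (2022), Jin et al. (2024) and Xing et al. (2026), all of whom work with regular densities. In a single study, mass of order $t^\gamma$ within distance $t$ of the quantile gives the fixed-dimensional rate $n^{-1/(2\gamma)}$ (Knight, 1998). Related conditions underlie the check-loss bounds of Steinwart and Christmann (2011) and Alquier et al. (2019).

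An example shows why one number per study is not enough. Take a regular target and one source without parameter shift. Suppose the source density has a small value $f$ at the quantile and a bounded derivative. This guarantees only a mass of order $f^2$ nearby. If $n_1f^4$ is small, the source alone cannot estimate $\beta^*$ consistently. The target alone gives error $\sqrt{s/n_0}$. Yet if $n_1f^2\ge sn_0$, the two together give $1/\sqrt{n_0}$, and this is optimal. These rates are stated up to logarithms. The source reduces the search to a short list, and the target picks the answer.

We make three contributions.

First, Theorem 1 gives an error bound for arbitrary residual profiles, contrast radii and numbers of sources. It recovers (2) for regular densities.

Second, Theorem 2 shows that the bound is minimax up to logarithms in two broad regimes. For instance, with mass $t^\gamma$ in every study, $\gamma<1$ and no parameter shift, the rate is
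$$
(s/N)^{1/\gamma-1/2}+N^{-1/(2\gamma)}. \tag{3}
$$
The direct analogue of Knight's rate would be $(s/N)^{1/(2\gamma)}$. For $\gamma=1/2$ and $s=N^{1/3}$, formula (3) gives $N^{-1}$ rather than $N^{-2/3}$. To our knowledge, (3) is new even for one study.

Third, Theorem 3 gives a version that needs no knowledge of the source profiles or contrasts.

Several ingredients come from earlier work. Forming a list and choosing from it with trusted data is the semi-verified approach of Charikar et al. (2017). Anti-concentration is central to list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Pensia et al. (2022) combine modal and median estimators. Diakonikolas et al. (2025) study covariate-independent errors with an atom of mass $\alpha$, where the sample size scales as $1/\alpha$ for exhaustive search and as $1/\alpha^2$ for known efficient methods. We also use linear multiplicative updates (Cesa-Bianchi et al., 2007) and pairwise tests (Birgé, 2006). What we add is the information measure (5), a screening rule that accumulates it across studies, and the corresponding lower bound.

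Section 2 gives the method and its theory. Section 3 treats unknown sources, and Section 4 discusses limitations. All proofs are in Section 5.

## 2 Transfer Learning under Arbitrary Residual Shift

Fix $\tau\in(0,1)$ and $M\ge2$, and write $\bar\tau=\tau\wedge(1-\tau)$. Constants $c,C$ depend only on $\tau$ and $M$. Throughout, $p\ge16$, $n_k\ge2$, $N\le p^M$, $\|\beta^*\|_2\le p^M$, and the radius $r$ lies in $[p^{-M},p^M]$. These polynomial bounds let us work with finite nets.

### 2.1 Methodology of Screening and Selection

**Residual Shift.** A *profile* of study $k$ is a nondecreasing function $\phi_k:[0,\infty)\to[0,\bar\tau]$ such that, almost surely and for all $t\ge0$,
$$
\mathbb P(\epsilon^{(k)}\le t\mid x)\ge\tau+\phi_k(t),\qquad \mathbb P(\epsilon^{(k)}\ge-t\mid x)\ge1-\tau+\phi_k(t). \tag{4}
$$
A density bounded below by $f_k$ near zero gives $\phi_k(t)=f_kt$ for small $t$.

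Residual signs separate two vectors at distance about $r$ with signal $\phi_k(r)$. A larger signal is available against many vectors at once. Suppose $l$ fitted values are spaced $r/l$ apart, and each has the nearby mass that (4) requires of the truth. Then a mass of order $l\phi_k(r/l)$ lies between the outer two, and the signs reveal it. Otherwise, some of the fitted values lack the required mass, which can also be detected.

**Parameter Shift.** Put $m_k(u)=\lfloor h_k^2/u^2\rfloor$. By Maurey's lemma (Pisier, 1981), the $\ell_1$-ball of radius $h$ contains a Euclidean $u$-net $\mathcal D(h,u)$ with
$$\log|\mathcal D(h,u)|\le C\lfloor h^2/u^2\rfloor\log p.$$
We take $\mathcal D(h,u)=\{0\}$ when $h\le u$. To use the mass at scale $u$, a study must locate its own contrast at that scale.

Accordingly, fix a radius $r$ and a level $L>0$, and let $\alpha_k(l)=\phi_k(r/l)\wedge l^{-2}$. Call a positive integer $l$ *admissible* for study $k$ if $l=1$ or $n_k\alpha_k(l)\ge Lm_k(r/l)$. Define
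$$
\Phi_k(r)=\max_{l\text{ admissible}}l\alpha_k(l)=\max_{l\text{ admissible}}\min\{l\phi_k(r/l),\,1/l\}. \tag{5}
$$
Then $\phi_k(r)\le\Phi_k(r)\le1/2$. We call $r$ *feasible at level $L$* if some nonempty $\mathcal C\subseteq\{0,\dots,K\}$ satisfies
$$
\sum_{k\in\mathcal C}n_k\Phi_k(r)^2\ge L\Big(s+\sum_{k\in\mathcal C}m_k(r)\Big), \tag{6}
$$
$$
\sum_{k:\,h_k<r}n_k\phi_k(r)^2\ge L\Big(1+\max_{k\in\mathcal C}m_k(r)\Big). \tag{7}
$$
Feasibility is preserved when $r$ increases. Without parameter shift, it reads
$$
\sum_kn_k\Phi_k(r)^2\ge Ls\qquad\text{and}\qquad\sum_kn_k\phi_k(r)^2\ge L.
$$

**Covariate Shift.** The method processes one observation at a time and never compares two covariate laws. It therefore needs no similarity between them.

Split each sample into two parts, each of size at least $n_k/3$. The constants $c_1,\kappa$ and the widths $\Lambda,R,R'$ below are fixed in Section 5.1.

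**Algorithm 1: Screening.** The inputs are $r$, $\mathcal C$ and $(l_k,\alpha_k,h_k)_{k\in\mathcal C}$.

Let $\mathcal N$ be an $(r/\sqrt N)$-net of $\{b:\|b\|_0\le s,\|b\|_2\le p^M\}$ with $\log|\mathcal N|\le Cs\log p$. A *candidate* is a tuple
$$(b,(d_k)_{k\in\mathcal C})\in\mathcal N\times\prod_{k\in\mathcal C}\mathcal D(h_k,r).$$
Candidates start with equal weights summing to one. For each $k$, a candidate also carries a distribution $\omega$, initially uniform, on its *refinements*
$$\{d'\in\mathcal D(h_k,r/l_k):\|d'-d_k\|_2\le2r\}.$$

For each $k\in\mathcal C$ and each observation $(x,y)$ in its first part, do the following, with $l=l_k$ and $\alpha=\alpha_k$.

1. *Record.* Suppose a surviving candidate has $b+d_k=v$, and the candidates with $\|b+d_k-v\|_2\le R$ hold more than a fraction $1/(100N)$ of the total weight. Record $(v,k)$ and delete those candidates. Repeat while possible. Stop the algorithm if no candidate survives or $100N^2$ records have been made.

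2. *Assign claims.* Consider $l+2$ independent candidates drawn in proportion to their weights. The first two claim masses $\tau+\alpha$ and $1-\tau+\alpha$, respectively, for their half-lines
$$B_-=(-\infty,\,x^\top(b+d_k)+\Lambda r],\qquad B_+=[x^\top(b+d_k)-\Lambda r,\,\infty).$$
Each of the others draws $d'$ from its $\omega$ and claims mass $\alpha$ for its band
$$B(d')=\{t:|t-x^\top(b+d')|\le\Lambda r/l\}.$$
The two half-lines are *active* if they are disjoint. A band is *active* if it is disjoint from the other $l+1$ sets. For a given candidate, let $\pi_-$, $\pi_+$ and $\pi(d')$ be its conditional probabilities of being active in these three roles.

3. *Update.* For each surviving candidate, put
$$g=\pi_-\big(\tau+\alpha-1\{y\in B_-\}\big)+\pi_+\big(1-\tau+\alpha-1\{y\in B_+\}\big),$$
$$q(d')=\pi(d')\big(\alpha-1\{y\in B(d')\}\big),\qquad \bar q=\sum_{d'}\omega(d')q(d').$$
Multiply its weight by $1-\kappa l\alpha(g+l\bar q)$. Multiply each $\omega(d')$ by $(1-q(d'))/(1-\bar q)$.

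Output the list $\mathcal F=\{v-d:(v,k)\text{ recorded},\ d\in\mathcal D(h_k,r)\}$.

**Algorithm 2: Selection.** Let $\mathcal V=\{k:h_k<r,\ \phi_k(r)\ge N^{-1/2}\}$. For $a,a'\in\mathcal F$, use the second parts to compute
$$
T(a,a')=\sum_{k\in\mathcal V}\phi_k(r)\sum_i\psi\big(x_i^\top(a'-a)\big)\Big(1\big\{y_i\le x_i^\top\tfrac{a+a'}2\big\}-\tau\Big),
$$
where $\psi(t)=\operatorname{sign}(t)1\{|t|\ge c_1R'\}$. Choose $a$ such that $T(a,a')>0$ whenever $\|a-a'\|_2>R'$. Take $a=0$ if there is no such point. Output the vector $\widehat\beta$ that keeps the $s$ largest entries of $a$ in absolute value.

### 2.2 Theory on Estimation Error

The following conditions apply to every study, every unit vector $v$ and every $t>0$.

**Condition 1.** $\|x^\top v\|_{\psi_2}\le M$ and $\mathbb E(x^\top v)^2\ge1/M$.

**Condition 2.** $\mathbb P(|x^\top v|\le t)\le Mt$.

**Condition 3.** Study $k$ has profile $\phi_k$.

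Condition 1 is the usual sub-Gaussian design assumption. Condition 2 holds, for example, for well-conditioned Gaussian designs. Condition 3 permits any dependence of the residual law on $x$ that respects (4). Let $\Theta$ be the class of all models (1) that satisfy these conditions and the stated bounds on $\beta^*$ and $\delta^{(k)}$.

**Theorem 1.** *Assume Conditions 1–3. Let $r$ be feasible at level $L=C_0\log p$, with $C_0$ sufficiently large. Let $l_k$ attain (5), set $\alpha_k=\alpha_k(l_k)$, and remove from $\mathcal C$ the studies with $l_k\alpha_k<N^{-1/2}$. Then, with probability at least $1-3p^{-2}$,*
$$
\|\widehat\beta-\beta^*\|_2\le Cr\log N,\qquad \|\widehat\beta-\beta^*\|_1\le C\sqrt s\,r\log N.
$$
*Moreover:*

*(i) The factor $\log N$ can be omitted if every study also satisfies*
$$
|\mathbb P(\epsilon^{(k)}\le t\mid x)-\tau|\le M\phi_k(r)(1+|t|/r)^M\qquad\text{for all }t\in\mathbb R. \tag{8}
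$$

*(ii) If (6) holds with $\phi_k(r)$ in place of $\Phi_k(r)$, one may take every $l_k=1$, and Condition 2 is unnecessary.*

The first consequence is the earlier bound, without its growth condition.

**Corollary 1.** *Assume Condition 1 and $f_k\le Mf_0$. Let $r=D\rho$, with $\rho$ as in (2) and $D$ a sufficiently large constant. Suppose the conditional density of study $k$ is at least $f_k$ on $[-r,r]$ and at most $Mf_k(1+|t|/r)$ at every $t$. Then, with probability at least $1-3p^{-2}$, the $\ell_2$- and $\ell_1$-errors are at most $C\rho$ and $C\sqrt s\rho$.*

The three shifts enter Theorem 1 as follows.

- **(Residual Shift)** Let all $h_k=0$ and let $r$ be small. For $\phi_k(t)=t^\gamma\wedge\bar\tau$, we have $\Phi_k(r)=r^\gamma$ if $\gamma\ge1$, and $\Phi_k(r)\asymp r^{\gamma/(2-\gamma)}$ if $\gamma<1$. The second case gives (3). For $\phi_k(t)\asymp f_k(t\wedge f_k)$, we have $\Phi_k(r)\asymp f_kr$, which gives the example in Section 1.
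- **(Parameter Shift)** A contrast enlarges the list through (7). It also blurs the fine structure of its own study, by limiting the admissible values of $l$.
- **(Covariate Shift)** The bound depends on the covariate laws only through $M$.

**Remark 1.** Some requirement like (7) is needed even for smooth densities. Take independent covariates uniform on $[-1,1]$, Gaussian target errors, no parameter shift, and $\beta^*=\pm cn_0^{-1/2}e_1$. Put $z=cn_0^{-1/2}x_1$. Give the source response the density
$$fe^{-(y-z)^2/f^2}+fe^{-(y+z)^2/f^2}$$
plus two smooth bumps supported on $\pm[2,3]$. Choose the masses of these bumps to place the $\tau$-quantile at $\pm z$.

The density at the quantile lies in $[f,2f]$, and the derivative is uniformly bounded. The bump masses differ by $O(f^2)$ between the two hypotheses, so each source observation contributes Kullback–Leibler divergence $O(f^4)$. For $n_1=\lfloor cf^{-4}\rfloor$, the two-point method forces error of order $n_0^{-1/2}$, while (2) tends to zero with $f$. Hence no estimator satisfies (2) with constants uniform over small densities.

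We next show that feasibility is also necessary.

**Theorem 2.** *Suppose all $h_k=0$, or $p\ge CN^3$ with $C$ sufficiently large. Let $r$ be infeasible at level $L=c_0/\log N$, with $c_0$ sufficiently small. Assume one of the following:*

*(a) $h_k<r$ for every $k$.*

*(b) $h_1=\dots=h_K$ and $\Phi_0(r)\le M\phi_0(r)$. In addition, either $K\le M$, or $n_k\Phi_k(r)^2\ge n_0\phi_0(r)^2/M$ for every $k$.*

*Then*
$$
\inf_{\widetilde\beta}\sup_\Theta\mathbb P\big(\|\widetilde\beta-\beta^*\|_2\ge cr/\sqrt{\log N}\big)\ge\tfrac14.
$$

Case (a) allows any profiles and any number of sources. Case (b) allows a common contrast radius of any size, as in the parameter space of Bai et al. (2024). Its requirement on the target holds, for $M$ large, when $\phi_0(t)=(f_0t)^\gamma\wedge\bar\tau$ with $\gamma\ge1$. Changing $L$ is equivalent to rescaling the sample sizes in (5)–(7). Theorems 1 and 2 therefore agree up to logarithmic factors in the error and in the sample sizes.

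**Corollary 2.** *Let $K=1$, $n_1\ge n_0\ge Cs\log p$ and $p\ge CN^3$. Take $h_1=h$, $\phi_0(t)=t\wedge\bar\tau$ and $\phi_1(t)=t^\gamma\wedge\bar\tau$, where $\gamma\in(0,1]$ is fixed and $M$ is large enough in terms of $\gamma$ and $\tau$. Up to powers of $\log p$, the minimax $\ell_2$-error is*
$$
\sqrt{\frac s{n_0}}\wedge\left[\Big(\frac s{n_1}\Big)^{\frac1\gamma-\frac12}+n_1^{-\frac1{2\gamma}}+\sqrt{\frac s{n_1}}\Big(\frac{h^2}{n_1}\Big)^{\frac{1-\gamma}{2+\gamma}}+\Big\{h\wedge\Big(\frac{h^2}{n_0}\Big)^{\frac14}\Big\}\right].
$$

At $\gamma=1$ this is the rate of Li et al. (2022). For $\gamma<1$, the third term is an interaction between parameter shift and residual shift.

## 3 Transfer without Source Detection

Screening only proposes vectors, so it can be repeated under many guesses about the sources. The target can then select from the combined list.

**Theorem 3.** *Assume Conditions 1–3 and $K\le M\log p/\log\log p$. There is an estimator, depending only on the data and on $s,\phi_0,\tau,M$, with the following property. Suppose $r$ is feasible at level $C_0\log p$, with $C_0$ sufficiently large, when the sum in (7) is restricted to $k=0$. Then its $\ell_2$-error is at most $Cr\log N$ with probability at least $1-C/p$.*

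No separation between useful and useless sources is required. The choice $\mathcal C=\{0\}$ is always available, so adding sources does not worsen this guarantee.

## 4 Discussion

The minimax characterization has logarithmic gaps. We have not proved optimality outside cases (a) and (b). In particular, large unequal contrasts remain open. Our profile also holds pointwise in $x$, whereas the curvature condition of Bai et al. (2024) averages over $x$. Corollary 1 therefore does not cover every model that they allow.

Algorithm 1 enumerates a net of sparse vectors and takes exponential time. The statistical query lower bound of Diakonikolas et al. (2025), for a related problem, suggests that efficient methods may not attain the full gain from $\phi_k$ to $\Phi_k$. We prove no computational lower bound here.

## 5 Supplementary Materials

Section 5.1 proves Theorem 1, and Section 5.2 proves Theorem 2. Section 5.3 proves Theorem 3 and the corollaries.

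### 5.1 Proof of Theorem 1

By Condition 1 and the Paley–Zygmund inequality, there is $c_1\in(0,1/6]$ such that, in every study,
$$
\mathbb P(|x^\top v|\ge c_1\|v\|_2)\ge c_1\qquad\text{for all }v. \tag{9}
$$
Set $\kappa=c_1/28$.

**Lemma 1.** *For $D\ge2$ there is $\lambda=\lambda(D)\in[2,CD\sqrt{\log N}]$ with the following properties in every study. First,*
$$\mathbb P\{|x^\top v|>(\lambda-1)\|v\|_2/D\}\le\kappa\qquad\text{for all }v.$$
*Second, if $\|w-w^{(k)}\|_2\le Dr$, then*
$$
\mathbb P(y\le x^\top w+\lambda r\mid x)\ge\tau+\phi_k(r)-\Delta(x),
$$
$$
\mathbb P(y\ge x^\top w-\lambda r\mid x)\ge1-\tau+\phi_k(r)-\Delta(x),
$$
*where $\Delta\ge0$ and $\mathbb E\Delta\le\frac\kappa4(\phi_k(r)\vee N^{-1/2})$. Under (8), $\lambda$ can be chosen to depend only on $D$ and $M$.*

*Proof.* Let $\xi=x^\top(w-w^{(k)})$, so that $\|\xi/r\|_{\psi_2}\le MD$. When $|\xi|\le(\lambda-1)r$, inequality (4) allows $\Delta=0$. On the complement we may take $\Delta=1$. The sub-Gaussian tail bound then gives all claims with $\lambda=CD\sqrt{\log N}$.

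Under (8), take instead $\Delta=\phi_k(r)\{1+M(1+|\xi|/r)^M\}$ on the complement. By Cauchy–Schwarz and the same tail bound, a large constant $\lambda$ suffices. ∎

Set
$$\Lambda=\lambda(2),\qquad R=C_1\Lambda r,\qquad R'=3\lambda(R/r+2)\,r/c_1,$$
where $C_1$ is a large constant chosen in Step 1 below. Thus $R+R'\le Cr\log N$ in general, and $R+R'\le Cr$ under (8).

**Lemma 2.** *Suppose the inputs of Algorithm 1 satisfy, for $k\in\mathcal C$,*
$$
\|\delta^{(k)}\|_1\le h_k,\quad l_k\le\sqrt N,\quad \alpha_k\le\phi_k(r/l_k)\wedge l_k^{-2},\quad A_k:=l_k\alpha_k\ge\tfrac14(\phi_k(r)\vee N^{-1/2}).
$$
*Put*
$$
H=\log|\mathcal N|+\sum_{k\in\mathcal C}\big\{\log|\mathcal D(h_k,r)|+l_kA_k\log|\mathcal D(h_k,r/l_k)|\big\}.
$$
*If $\sum_{k\in\mathcal C}n_kA_k^2\ge3\kappa^{-2}(H+4\log p)$, then with probability at least $1-2p^{-2}$ the list contains a point within $R+r$ of $\beta^*$.*

*Proof.* We drop the index $k$ when discussing one update. We have $\pi_-+\pi_+\le1$, $|g|\le1$, $-1\le q\le1/2$ and $lA\le1$. All update factors are therefore positive. Let $J$ be the sum of $A_k^2$ over all first-part observations from $\mathcal C$. Then $J\le N$ and $H+4\log p\le\kappa^2J$.

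*Step 1: the total weight decreases.* Active sets are pairwise disjoint, and a band can be active only if the half-lines are. So for every $y$, the sum over active sets of the claimed mass minus the indicator of $y$ is at least
$$2\alpha\,1\{\text{half-lines active}\}+\alpha\,\#\{\text{active bands}\}.$$
Averaging over the draws, the weighted mean of $g+l\bar q$ is at least
$$G(x)=2\alpha\,\mathbb P(\text{half-lines active}\mid x)+l\alpha\,\mathbb P(\text{first band active}\mid x)\ge0.$$
In particular, the total weight never increases.

Condition on the past, which is independent of $x$. After the recording step, two independent draws have vectors $b+d_k$ within distance $R$ with probability at most $1/(100N)$. If $l=1$, then (9) gives $\mathbb EG\ge c_1A/2$, provided $c_1C_1>2$.

If $l\ge2$, the first band is active when the following three events occur.

- The values $x^\top(b+d_k)$ for the left half-line, the first band and the right half-line are in increasing order, with gaps exceeding $4\Lambda r$.
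- The first band's refinement satisfies $|x^\top(d'-d_k)|\le\Lambda r$.
- No other band has its center within $2\Lambda r/l$ of the first band's center.

By exchangeability, Condition 2 and Lemma 1, they occur together with probability at least
$$
\frac16-\frac12\Big(\frac1{100N}+\frac{4M\Lambda r}R\Big)-\kappa-\Big(\frac l{100N}+\frac{2M\Lambda r}{R-4r}\Big).
$$
This is at least $1/12$ for large $C_1$. In both cases, therefore, $\mathbb EG\ge c_1A/2=14\kappa A$.

Each update thus multiplies the total weight by a factor with conditional mean at most $e^{-14\kappa^2A^2}$. By Markov's inequality, outside an event of probability $p^{-2}$, either the algorithm stops early or its final total weight is at most $p^2e^{-14\kappa^2J}$. If it stops early, the total weight is at most
$$(1-1/(100N))^{100N^2}\le e^{-N}.$$

*Step 2: a good candidate loses little weight.* Choose $b^*\in\mathcal N$ within $r/\sqrt N$ of $\beta^*$. Choose $d_k^*$ and $d_k'^*$ in their nets within $r$ and $r/l_k$ of $\delta^{(k)}$. Then $d_k'^*$ is a refinement of $d_k^*$. In this step, $g$ and $\bar q$ refer to this candidate, and $q^*=q(d_k'^*)$.

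Put $\eta=\kappa A$ and $\theta=2\eta l\le1$. The arithmetic–geometric mean inequality and Bernoulli's inequality give
$$1-\eta(g+l\bar q)\ge(1-2\eta g)^{1/2}(1-\bar q)^{\theta/2}.$$
Since $\omega(d_k'^*)\le1$, the updates of $\omega$ give, over any initial segment of study $k$,
$$\prod(1-\bar q)\ge|\mathcal D(h_k,r/l_k)|^{-1}\prod(1-q^*).$$
Until this candidate is deleted, its weight is consequently at least $e^{-H}/V$, where $V$ is the running product of the factors
$$(1-2\eta g)^{-1/2}(1-q^*)^{-\theta/2}.$$

We bound the mean of one factor given the past. The probabilities $\pi_\pm$ do not depend on $y$, so Lemma 1 gives $\mathbb Eg\le\kappa A$. Hence
$$\mathbb E(1-2\eta g)^{-1}\le1+2\eta\kappa A+8\eta^2\le e^{10\kappa^2A^2}.$$

Next, $\|b^*+d_k'^*-w^{(k)}\|_2\le2r/l$. By Lemma 1 and (4), the band has conditional mass at least $2\alpha$, except on a set of $x$ of probability at most $\kappa$. Outside that set, with $\pi=\pi(d_k'^*)$,
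$$
\mathbb E[(1-q^*)^{-1}\mid x]\le\frac{2\alpha}{1+\pi(1-\alpha)}+\frac{1-2\alpha}{1-\pi\alpha}\le1.
$$
The last inequality holds at $\pi=0$ and $\pi=1$, and the expression is convex in $\pi$. On the exceptional set, $(1-q^*)^{-1}\le1+2\alpha$. Jensen's inequality now gives
$$\mathbb E(1-q^*)^{-\theta}\le(1+2\kappa\alpha)^\theta\le e^{4\kappa^2A^2}.$$

By Cauchy–Schwarz, each factor of $V$ has conditional mean at most $e^{7\kappa^2A^2}$. Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-p^{-2}$, we have $V\le p^2e^{7\kappa^2J}$ at all times before deletion. The candidate's weight then stays at least $p^2e^{-8\kappa^2J}$.

*Step 3: conclusion.* This weight exceeds both bounds on the final total weight from Step 1. The candidate must therefore have been deleted at some record $(v,k)$. Then $v-d_k^*\in\mathcal F$ is within $R+r$ of $\beta^*$. ∎

**Lemma 3.** *Let $\mathcal F$ be independent of the second parts and contain a point $a^*$ within $R+r$ of $\beta^*$. Suppose*
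$$\sum_{k\in\mathcal V}n_k\phi_k(r)^2\ge24c_1^{-2}(\log|\mathcal F|+2\log p).$$
*Then $\|\widehat\beta-\beta^*\|_2\le2(R'+R+r)$ with probability at least $1-p^{-2}$. The same holds if $\mathcal V$ is replaced throughout by a subset.*

*Proof.* For $k\in\mathcal V$, we have $\|a^*-w^{(k)}\|_2\le R+2r$. Fix $a'$ with $\|a'-a^*\|_2>R'$. By (9), $\psi(x^\top(a'-a^*))$ is nonzero with probability at least $c_1$. On this event, $x^\top(a^*+a')/2$ is more than $\lambda(R/r+2)r$ away from $x^\top a^*$.

By Lemma 1, each summand of $T(a^*,a')$ has mean at least $c_1\phi_k(r)^2/2$. Its absolute value is at most $\phi_k(r)$. Hoeffding's inequality gives
$$\mathbb P\{T(a^*,a')\le0\}\le\exp\Big\{-\frac{c_1^2}{24}\sum_{k\in\mathcal V}n_k\phi_k(r)^2\Big\}.$$
By a union bound, $a^*$ wins all its tests with probability at least $1-p^{-2}$. Since $T$ is antisymmetric, the selected point is then within $R'$ of $a^*$. Projection onto the $s$-sparse vectors at most doubles its distance from $\beta^*$. ∎

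*Proof of Theorem 1.* Removing the studies with $A_k<N^{-1/2}$ decreases the left side of (6) by at most one. The remaining studies have $l_k\le1/A_k\le\sqrt N$. Admissibility gives
$$l_kA_km_k(r/l_k)\le m_k(r)+n_kA_k^2/L.$$
Together with (6), this yields
$$H+4\log p\le\frac C{C_0}\sum_{k\in\mathcal C}n_kA_k^2,$$
so Lemma 2 applies.

The list satisfies $\log|\mathcal F|\le C(1+\max_{k\in\mathcal C}m_k(r))\log p$. Restricting the sum in (7) to $\mathcal V$ loses at most one, so Lemma 3 applies. This proves the $\ell_2$-bound and (i). The $\ell_1$-bound follows because $\widehat\beta-\beta^*$ is $2s$-sparse. Condition 2 was used only when $l_k\ge2$, which proves (ii). ∎

### 5.2 Proof of Theorem 2

We first show that a few exact measurements of a random sparse vector look like noise. The second-moment identity in the proof is familiar from sparse regression; see Reeves et al. (2019).

**Lemma 4.** *For an integer $1\le m\le p/3$, there is a random unit vector $U\in\mathbb R^p$ with $\|U\|_1\le\sqrt{3m}$ and the following property. Let $a\le m/2$. Let $X\in\mathbb R^{a\times p}$ and $Z\in\mathbb R^a$ be standard Gaussian, with $X,Z,U$ independent. Then*
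$$1+\chi^2\big(\mathcal L(X,XU),\mathcal L(X,Z)\big)\le e^{6m^2/p}.$$

*Proof.* Form $m$ disjoint blocks, each containing $B=\lfloor p/(3m)\rfloor$ disjoint coordinate triples. Independently in each block, choose a uniform triple and a uniform unit vector supported on it. Let $U$ be $m^{-1/2}$ times the sum of these vectors.

For an independent copy $U'$, we have $\langle U,U'\rangle=m^{-1}\sum_j\varrho_j$. The $\varrho_j$ are independent. Each is uniform on $[-1,1]$ with probability $1/B$ and zero otherwise. The arithmetic–geometric mean inequality gives
$$\mathbb E(1-\langle U,U'\rangle)^{-a}\le\prod_j\mathbb E(1-\varrho_j)^{-a/m}\le(1+1/B)^m\le e^{6m^2/p}.$$

For $t\in(0,1)$, consider $(X,\sqrt t\,XU+\sqrt{1-t}\,Z)$. By Mehler's formula, its likelihood ratio with respect to $(X,Z)$ has second moment $\mathbb E(1-t\langle U,U'\rangle)^{-a}$. This obeys the same bound, by convexity in $t$. Let $t\uparrow1$ and use lower semicontinuity of $\chi^2$ under weak convergence. ∎

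**Lemma 5.** *Define $\Phi_k$ at a level $L\le1/4$. Suppose all $h_k=0$, or $p\ge CN^3$. For a sufficiently small constant $c_2$, the conclusion of Theorem 2 holds in either of the following cases:*

*(i) $\sum_{k:\,h_k<r}n_k\phi_k(r)^2\le c_2$.*

*(ii) For some integer $1\le m\le s$,*
$$\sum_{k:\,h_k<r\sqrt m}n_k\Phi_k(r)^2\le c_2m/\log N.$$

*Proof.* Use standard Gaussian covariates. Put $\Gamma=C_2\sqrt{\log N}$, with $C_2$ large.

(i) Take $\beta^*=\pm(r/\Gamma)e_1$. For sources with $h_k\ge r$, set $w^{(k)}=0$ and $y=0$. For the other studies, set $w^{(k)}=\beta^*$ and $\mu=x^\top\beta^*$.

If $|\mu|>r/2$, put $y=\mu$. Otherwise let $y\in\{-|\mu|,|\mu|\}$, with
$$\mathbb P(y=-|\mu|\mid x)=\tau-\operatorname{sign}(\mu)\phi_k(r).$$
Both models satisfy (4). With probability at least $3/4$, every observation has $|\mu|\le r/2$. Given such covariates, the Kullback–Leibler divergence is at most $Cc_2$. The total variation distance is therefore at most $1/2$, and the two-point method proves the claim.

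(ii) Draw $\beta^*=v$, with independent $N(0,r^2/(m\Gamma^2))$ entries in the first $m$ coordinates and zeros elsewhere. The event $E=\{\|v\|_2\le4r/\Gamma\}$ has probability at least $15/16$. On $E$ we have $\|v\|_1\le r\sqrt m$. For sources with $h_k\ge r\sqrt m$, we may therefore set $w^{(k)}=0$ and $y=0$.

Now consider any other study, and drop its index.

*Step 1: decompose the profile.* Suppose first that $\Phi=\Phi(r)>0$. Let $l_0$ be the largest admissible integer strictly below $1/\Phi$. Every $l\le l_0$ is admissible, so (5) gives $\phi(r/l)\le\Phi/l$. Put $u=r/(l_0+1)$ and $\alpha=\phi(u)$. Monotonicity gives
$$
\alpha\le2\Phi u/r,\qquad\phi(t)\le\alpha\vee(2\Phi t/r)\quad(0\le t\le r). \tag{10}
$$
There are two possibilities.

- *Type I:* $l_0+1\ge1/\Phi$. Then $\alpha\le2\Phi^2$.
- *Type II:* $l_0+1<1/\Phi$, so $l_0+1$ is inadmissible. Then $\alpha\le2/(l_0+1)^2$, and hence $n_k\alpha<2Lm_k(u)$. In particular, $m_k(u)\ge1$.

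If $\Phi=0$, use type I with $\alpha=0$. Type II cannot occur when $h_k=0$.

*Step 2: construct the model.* Put $A=8\Gamma\Phi$. If $A>\bar\tau/4$, set $\delta=0$ and $y=x^\top v$. Count such a study as type I, with every observation labeled *exact*.

Otherwise, take $\delta=0$ for type I. For type II, take $\delta=\sigma U$, where $\sigma=u/\Gamma$. Here $U$ is drawn independently from Lemma 4 with parameter
$$m'_k=\lfloor\Gamma^2(m_k(u)\wedge n_k)/3\rfloor.$$
Then $\|\delta\|_1\le h_k$. Also, $p\ge CN^3$ ensures $6\sum_k(m_k')^2\le p$.

Let $z=x^\top v$ and $\mu=x^\top(v+\delta)$. The conditional law of $y$ has three components.

1. An atom of mass $2\alpha$ at $\mu$. Observations from it are labeled *exact*.
2. A density on $(-r/2,r/2)$. For type I it equals $A/r$. For type II it equals $A/r-2\alpha\varphi_\sigma(y-z)$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density.
3. Atoms at $\pm r/2$ carrying the remaining mass. If $|\mu|\le r/4$, split this mass so that $\mathbb P(y<\mu\mid x)=\tau-\alpha$. Otherwise split it in proportions $\tau$ on the left and $1-\tau$ on the right.

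By (10), the density in item 2 is at least $A/(2r)$, and $2\alpha\le A$. So the required split exists, and its left proportion is $\tau+O(A)$.

When $|\mu|\le r/4$, this law satisfies (4). For $t\le r/4$, this follows from (10). For $r/4<t\le r$, each side has continuous mass at least $A/8\ge\phi(r)$ within distance $t$ of $\mu$. For $t>r$, both probabilities in (4) equal one.

Let $P$ denote the resulting joint law of the parameters, labels and data. On $E$, we obtain a member of $\Theta$ by replacing $y$ with $\mu$ whenever $|\mu|>r/4$. For large $C_2$, the probability that $E$ holds and any replacement occurs is at most $1/16$.

*Step 3: count the exact observations.* The expected total number of exact type I observations is at most $C\sum_kn_kA_k^2$. For small $c_2$, this total is at most $m/2$ with probability at least $15/16$. We may also assume $\sum_kn_kA_k^2\le m$.

In a type II study, the exact count is binomial with mean at most $m_k(u)\wedge n_k$. It exceeds $m'_k/2$ with probability at most $2^{-m'_k/2}$. These probabilities sum to at most $1/16$ for large $C_2$.

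Fix an estimator $\widetilde\beta$ and a small constant $c_3$. Let $F$ be the event that all these count bounds hold, all type II responses lie in $[-r/2,r/2]$, and
$$\|\widetilde\beta-v\|_2\le c_3r/\Gamma.$$

*Step 4: change measure.* Let $P'$ be the law that always splits the endpoint mass in proportions $\tau$ and $1-\tau$. Each observation contributes $\chi^2$-divergence $O(A_k^2)$. By Cauchy–Schwarz,
$$P(F)\le e^{Cm}P'(F)^{1/2}.$$

Under $P'$, a type II contrast affects only the exact observations of its study. Let $P''$ replace their responses by $x^\top v+\sigma Z$, with fresh standard Gaussian variables $Z$. Condition on $v$ and the labels, which are independent of the covariates and contrasts. Lemma 4 and Cauchy–Schwarz give
$$P'(F)\le e^{1/2}P''(F)^{1/2}.$$

Under $P''$, the Gaussian component exactly fills the deficit in item 2. Discard the type II labels. The conditional law of a type II response, restricted to $[-r/2,r/2]$, is then dominated by a fixed probability law. That law has density $A/r$ and endpoint masses $\tau(1-A)$ and $(1-\tau)(1-A)$.

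After substituting this fixed law, the data depend on $v$ only through the exact type I measurements. Given at most $m/2$ of them, $v$ remains Gaussian with its original variance in at least $m/2$ orthogonal directions. Anderson's inequality and the lower-tail bound for a chi-square variable give
$$P''(F)\le(2ec_3^2)^{m/4}.$$

Combining the three inequalities, we get $P(F)\le1/16$ for small $c_3$. Adding the three exceptional probabilities from Steps 2 and 3, the probability that $E$ holds and the estimator has error at most $c_3r/\Gamma$ is at most $1/4$. Since $P(E)\ge15/16$, the claim follows. ∎

*Proof of Theorem 2.* In case (a), every $m_k(r)$ is zero. Take $\mathcal C=\{0,\dots,K\}$. If (6) fails, apply Lemma 5(ii) with $m=s$. If (7) fails, apply Lemma 5(i).

In case (b), we may assume that the common radius $h$ is at least $r$. Put $m_h=\lfloor h^2/r^2\rfloor\ge1$. If
$$n_0\phi_0(r)^2\le2ML(m_h\wedge s),$$
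apply Lemma 5(ii) with $m=m_h\wedge s$. Only the target appears in that sum.

Otherwise $m_h<s$, since $\mathcal C=\{0\}$ would be feasible if $m_h\ge s$. Now (7) holds for the set of all studies, so (6) must fail:
$$\sum_kn_k\Phi_k(r)^2<L(s+Km_h).$$
If $K\le M$, the right side is at most $(M+1)Ls$. Under the other alternative in (b), $LKm_h$ is at most half the left side, so the left side is below $2Ls$. In both cases, Lemma 5(ii) applies with $m=s$. ∎

### 5.3 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Let $L=C_0\log p$, and consider the grid radii $r=2^{-j}p^M\ge p^{-M}$, $j\ge0$. Put $\bar m=n_0\phi_0(r)^2/L$. If $\bar m<1$, set $\widehat\beta_r=0$.

Otherwise, run Algorithm 1 for every $\mathcal C$ and all powers of two
$$
\bar l_k\in[1,\sqrt N],\qquad\bar\alpha_k\in[1/(2N),1/2],\qquad\bar h_k/r\in[1/(2\sqrt N),2\sqrt{\bar m}],
$$
subject to $\bar l_k^2\bar\alpha_k\le1$. There are at most $(C\log p)^{3K+3}\le p^C$ runs. The union of their lists has log-cardinality at most $C\bar m\log p$. Apply Algorithm 2 to this union with $\mathcal V=\{0\}$, and call the result $\widehat\beta_r$.

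Suppose $r$ is feasible in the stated sense. Then $h_k<r\sqrt{\bar m}$ for $k\in\mathcal C$. So one run uses the inputs of Theorem 1, with $l_k$ and $\alpha_k$ rounded down and $h_k$ rounded up. This reduces $l_k\alpha_k$ by at most a factor of four.

For $u=r$ or $u=r/\bar l_k$, the inequality $\bar h_k>u$ implies $h_k>u$ and $\bar h_k\le2h_k$. The entropy bounds therefore change only by constant factors. Lemmas 2 and 3 give $\|\widehat\beta_r-\beta^*\|_2\le Cr\log N$. By a union bound, this holds for all feasible grid radii with probability at least $1-C/p$.

Finish with the rule of Lepski (1991). Choose the smallest grid radius $r$ such that the balls centered at $\widehat\beta_{r'}$ with radii $Cr'\log N$, over grid points $r'\ge r$, have a common point. Output such a point. Monotonicity of feasibility proves the claim. ∎

*Proof of Corollary 1.* Use $\phi_k(t)=f_k(t\wedge r)$, for which (8) holds. Let
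$$\mathcal C=\{k:h_k\sqrt{\log p/(n_k\wedge n_0)}\le2f_k\rho^2\}.$$
By Markov's inequality, $\mathcal C$ carries at least half of $\sum_kn_kf_k$. Cauchy–Schwarz then gives
$$\sum_{k\in\mathcal C}n_kf_k^2r^2\ge D^2s\log p/4.$$
For $k\in\mathcal C$, we also have
$$m_k(r)\log p\le4(n_k\wedge n_0)f_k^2r^2/D^4.$$
These two bounds imply (6) with $\phi_k(r)$ in place of $\Phi_k(r)$. If every $m_k(r)$ vanishes on $\mathcal C$, the first bound implies (7). Otherwise, the second bound and $f_k\le Mf_0$ imply (7) through its target term. Apply Theorem 1(i) and (ii). ∎

*Proof of Corollary 2.* It suffices to compute the least feasible radius at level $L$. Write $n_k$ for $n_k/L$. The set $\mathcal C=\{0\}$ gives order $\sqrt{s/n_0}$, so only small radii matter.

If $1\in\mathcal C$, then (7) is equivalent, up to constants, to
$$r\gtrsim n_1^{-1/(2\gamma)}+\{h\wedge(h^2/n_0)^{1/4}\}.$$
We may assume $m_1(r)\le s$, since otherwise (7) forces $n_0r^2\ge s$.

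Let $u_0=h\wedge(h^2/n_1)^{1/(2+\gamma)}$. The last display implies $u_0\lesssim r$. For $l\le r^{-\gamma/(2-\gamma)}$, we have $\alpha_1(l)=(r/l)^\gamma$, and admissibility amounts to $r/l\gtrsim u_0$. Hence
$$\Phi_1(r)\asymp r^{\gamma/(2-\gamma)}\wedge ru_0^{\gamma-1}.$$
Condition (6) becomes
$$r\gtrsim(s/n_1)^{1/\gamma-1/2}+\sqrt{s/n_1}\,u_0^{1-\gamma}.$$
If $h<(h^2/n_1)^{1/(2+\gamma)}$, both quantities are below $n_1^{-1/\gamma}$, and the first term dominates with either choice of $u_0$. We may therefore replace $u_0$ by $(h^2/n_1)^{1/(2+\gamma)}$. Theorems 1 and 2(b) give the stated rate. ∎

## References

Alquier, P., Cottet, V., and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 47.

Bai, R., Zhang, Y., Yang, H., and Zhu, Z. (2024). Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933.

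Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. *STOC*.

Diakonikolas, I., Gao, C., Kane, D., Lafferty, J., and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.

Huang, J., Wang, M., and Wu, Y. (2022). Estimation and inference for transfer learning with high-dimensional quantile regression. arXiv:2211.14578.

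Jin, J., Yan, J., Aseltine, R. H., and Chen, K. (2024). Transfer learning with large-scale quantile regression. *Technometrics*, 66.

Karmalkar, S., Klivans, A., and Kothari, P. (2019). List-decodable linear regression. *NeurIPS*.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.*, 26.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B*, 84.

Pensia, A., Jog, V., and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. *Information and Inference*, 11.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.

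Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.*, 118.

Xing, X., Wang, Y., and Xu, W. (2026). Beyond source-level transfer: sample-level learning for high-dimensional quantile regression. arXiv:2610.09722.

Zhang, Y. and Zhu, Z. (2022). Transfer learning for high-dimensional quantile regression via convolution smoothing. arXiv:2212.00428.
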